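# Partition Problems for Self-Segment-Dense Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-segment-dense sets are the sets on which László imposes the hypotheses of his existence theorems for vector equilibrium problems. We determine when such a set must survive in one piece of a finite partition of a convex set, and which dimension it can be given. In particular, every partition of the plane into two pieces leaves a two-dimensional self-segment-dense set in one piece, while three pieces can destroy all such sets. Two pieces can destroy all self-segment-dense sets of dimension at least three. No hypothesis on the size of the continuum is used. We apply the results to the strong vector equilibrium problem.

## 1. Introduction

Many existence theorems for equilibrium problems descend from the minimax inequality of Ky Fan [4], whose hypotheses are required throughout a compact convex set $K$. László and Viorel [10] showed that several of these hypotheses need only be checked on a *self-segment-dense* subset of $K$. This is a dense subset which is also dense in every segment joining two of its points. The notion has since been used for vector equilibrium problems [8] and minimax theorems [9], and variants appear in [6, 7]. We recall one of László's results; its terms are explained in Section 2.

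**Theorem 1.1** ([8, Theorem 4.1]). *Let $X,Z$ be Hausdorff locally convex spaces, $C\subseteq Z$ a convex pointed cone, $K\subseteq X$ a nonempty compact convex set, and $D$ self-segment-dense in $K$. Suppose that $f:K\times K\to Z$ has the following properties:*

1. *$f(\cdot,y)$ is strongly $C$-upper semicontinuous on $K$ for $y\in D$;*
2. *$f(x,\cdot)$ is strongly $C$-upper semicontinuous at each point of $K\setminus D$ for $x\in K$;*
3. *$f(x,\cdot)$ is $C$-convex on $D$ for $x\in D$;*
4. *$f(x,x)\notin -C\setminus\{0\}$ for $x\in D$.*

*Then some $x_0\in K$ satisfies $f(x_0,y)\notin -C\setminus\{0\}$ for all $y\in K$.*

To use such a theorem one must find a self-segment-dense set among the points where the hypotheses hold. Ordinary denseness obeys a basic principle: if an open set is split into finitely many pieces, one piece is somewhere dense. This is what allows nowhere dense exceptional sets to be discarded one after another. We ask for the corresponding principle here.

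*If a convex set is split into finitely many pieces, must one piece contain a self-segment-dense set, and of what dimension?*

To our knowledge the question has not been considered. Our main result answers it completely.

**Theorem 1.2.** *Let $K$ be a convex subset of a real vector space, let $k\ge2$, and let $p_1\ge\dots\ge p_k\ge1$ be integers with $p_1\le\dim K$. The following are equivalent.*

- **(a)** *Whenever $K=A_1\cup\dots\cup A_k$, some $A_i$ contains a self-segment-dense set of dimension $p_i$.*
- **(b)** *$p_2\le2$, and $p_i=1$ for all $i\ge3$.*

Thus the principle above holds on the line for any number of pieces. It holds in the plane for two pieces but not for three, and it fails in higher dimensions already for two.

The closest earlier results belong to set-theoretic geometry. Extending work of Sierpiński [13], Erdős, Jackson and Mauldin [2] showed that the continuum hypothesis is equivalent to the following statement: for every partition of the lines of $\mathbb R^n$, $n\ge 2$, into three classes, there is a partition $\mathbb R^n=S_0\cup S_1\cup S_2$ such that each line of class $i$ meets $S_i$ in a finite set. Classifying lines by direction, one obtains from this our three-piece counterexample in $\mathbb R^n$, under the continuum hypothesis. Because of the equivalence, that argument cannot be freed from the hypothesis. Nor does it give the two-piece counterexample. We obtain both in ZFC, in every real vector space.

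Some of our devices have precedents. Letting a distinguished line through a point decide its colour is the method of [1, 2, 13]; see also [12]. Colouring by means of finite supports in a basis of $\mathbb R$ goes back at least to [3]. Colouring by blocks of a slowly growing size function is standard; see, for instance, [5]. Points are inserted into segments one at a time, for a different purpose, in [11].

Section 2 collects the definitions and two simple lemmas. Section 3 proves the positive part of Theorem 1.2 in a stronger form, and Section 4 constructs the partitions that give the negative part. In Section 5 we show that self-segment-denseness is also necessary in Theorem 1.1, so that our results describe exactly the pieces on which that theorem is available.

## 2. Preliminaries

Let $X$ be a real vector space. A *flat* is a nonempty finite-dimensional affine subspace, with its Euclidean topology. The dimension of a set is that of its affine hull. A *segment* is a set $[x,y]$ with $x\ne y$, and $xy$ denotes the line containing it.

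**Definition 2.1** (cf. [8, 10]). A set $D\subseteq X$ is *self-segment-dense* if $D\cap[x,y]$ is dense in $[x,y]$ for all distinct $x,y\in D$. If $X$ is a topological vector space and $D$ is moreover a dense subset of a convex set $V$, then $D$ is *self-segment-dense in $V$*.

The intersection of a self-segment-dense set with a convex set is again self-segment-dense.

**Example** (cf. [10]). If $U\subseteq\mathbb R^n$ is open and convex and $v\in\mathbb R^n$, then $(v+\mathbb Q^n)\cap U$ is self-segment-dense in $U$.

The next lemma is [10, Lemma 3.1]. We repeat its proof, since we do not assume an ambient topology.

**Lemma 2.2.** *If $D$ is self-segment-dense and $x_1,\dots,x_n\in D$, then $D\cap\operatorname{co}\{x_1,\dots,x_n\}$ is dense in $\operatorname{co}\{x_1,\dots,x_n\}$.*

*Proof.* The closure of this intersection contains $[u,x_n]$ for every $u\in D\cap\operatorname{co}\{x_1,\dots,x_{n-1}\}$. By induction, the union of these sets is dense in the polytope. ∎

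We construct self-segment-dense sets one point at a time.

**Lemma 2.3.** *Let $V$ be a nonempty convex subset of a Hausdorff topological vector space, and suppose that $V$ has a countable base. Let $\mathcal P$ be a family of finite subsets of $V$ with $\emptyset\in\mathcal P$. Assume that for every $P\in\mathcal P$ a point $z$ with $P\cup\{z\}\in\mathcal P$ can be found*

- **(E1)** *in any prescribed nonempty relatively open subset of $V$, and*
- **(E2)** *in any prescribed subsegment of a segment joining two points of $P$.*

*Then some increasing sequence in $\mathcal P$ has a union which is self-segment-dense in $V$.*

*Proof.* There are countably many tasks: to meet a basic open set, and to meet a given subsegment with rational parameters of the segment joining the $m$-th and $n$-th points chosen. List each task infinitely often, and carry it out whenever it is defined. ∎

Finally, let $C$ be a convex pointed cone in $Z$. Following [8], a map $g:K\to Z$ is *strongly $C$-upper semicontinuous* at $x$ if, for each $c\in C\setminus\{0\}$, we have $g(u)\in g(x)+c-(C\setminus\{0\})$ for all $u\in K$ near $x$. This holds in particular if $g(u)\in g(x)-C$ for all $u$ near $x$. The map $g$ is *$C$-convex on $D$* if $\sum\lambda_jg(y_j)-g(\sum\lambda_jy_j)\in C$ for every convex combination of points $y_j\in D$ which itself belongs to $D$.

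## 3. Self-Segment-Dense Sets that Survive a Partition

In this section we show that a set containing no planar self-segment-dense set can always be avoided. No regularity is assumed of the pieces.

**Theorem 3.1.** *Let $K$ be a convex subset of a Hausdorff topological vector space, with a countable base and with $\dim K\ge2$. Let $K=A\cup B\cup N$, where $N\cap S$ is meagre in $S$ for every segment $S\subseteq K$. Then $A$ contains a self-segment-dense set of dimension $2$, or $B$ contains a set which is self-segment-dense in $K$.*

Call a segment $S$ *$A$-full* if $S\setminus A$ is meagre in $S$. Subsegments of an $A$-full segment are $A$-full. The main step is the following planar statement.

**Lemma 3.2.** *Let $\Omega\subseteq\mathbb R^2$ be nonempty, open and convex. If every nonempty open subset of $\Omega$ contains an $A$-full segment, then $A$ contains a set which is self-segment-dense in $\Omega$.*

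*Proof.* Using a countable base, choose $A$-full segments $S_n=[p_n,q_n]\subseteq\Omega$ lying on pairwise distinct lines $L_n$, so that each nonempty open subset of $\Omega$ contains infinitely many of them. This is possible because finitely many lines form a nowhere dense set. Put $\Sigma=\bigcup_n S_n$. Let $\mathbb F$ be the countable field generated by the coordinates of all $p_n,q_n$.

*Step 1: generic lines.* Identify $(a,b)\in\mathbb R^2$ with the line $\eta=a\xi+b$. We claim that the lines $M$ for which $M\cap\Sigma$ is dense in $M\cap\Omega$ form a residual set $\mathcal G$.

Fix an open disc $U\subseteq\Omega$. The lines which cross some $S_n\subseteq U$ transversally at an interior point form an open set. This set is dense among the lines meeting $U$. Indeed, let $W$ be a nonempty open set of lines meeting $U$. Their union is open, so it contains some $S_n\subseteq U$. A line of $W$ through the midpoint of $S_n$ can be turned slightly about that point so as to become transversal. The claim follows by letting $U$ run through a countable base.

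*Step 2: generic parameters.* The set
$$T_n=\{t\in\mathbb R:\ t\notin[0,1]\ \text{ or }\ p_n+t(q_n-p_n)\in A\}$$
is residual in $\mathbb R$. There is a sequence $\theta=(\theta_1,\theta_2,\dots)\in(0,1)^{\mathbb N}$, algebraically independent over $\mathbb F$, such that:

- **(G1)** every element of $\mathbb F(\theta)$ transcendental over $\mathbb F$ belongs to $\bigcap_nT_n$;
- **(G2)** every pair in $\mathbb F(\theta)^2$ algebraically independent over $\mathbb F$ belongs to $\mathcal G$.

To see this, let $r_1,\dots,r_d\in\mathbb F(t_1,\dots,t_m)$ be algebraically independent over $\mathbb F$. By the Jacobian criterion in characteristic zero, $(r_1,\dots,r_d)$ is a submersion on a dense open subset of $\mathbb R^m$. Hence it pulls residual sets back to residual sets. There are only countably many such tuples with $d\le2$, and only countably many nonzero polynomials over $\mathbb F$. Baire's theorem in $(0,1)^{\mathbb N}$ now gives $\theta$.

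*Step 3: the construction.* Call $x$ *generic* if $x\in\Sigma\cap\mathbb F(\theta)^2$ and $x$ is not algebraic over $\mathbb F$. By (G1), such a point belongs to $A$. Its coordinate field $\mathbb F(x)$ has transcendence degree $1$ over $\mathbb F$. It lies on exactly one $L_n$, since an intersection point of two of these lines belongs to $\mathbb F^2$.

Let $\mathcal P$ consist of the finite sets of generic points in which any two points $x,y$ lie on different lines $L_n$ and satisfy $\operatorname{trdeg}_{\mathbb F}\mathbb F(x,y)=2$. We verify the conditions of Lemma 2.3 for $P\in\mathcal P$.

For (E1), choose $S_n$ in the given open set with $L_n\cap P=\emptyset$. Choose $m$ with $P\subseteq\mathbb F(\theta_1,\dots,\theta_{m-1})^2$, and add the point $p_n+\theta_m(q_n-p_n)$.

For (E2), let $J\subseteq[x,y]$ be a segment, where $x,y\in P$, and put $M=xy$. Each of $x,y$ is the unique intersection point of $M$ with a line $L_n$. So $\mathbb F(x,y)$ lies in the field generated over $\mathbb F$ by the coefficients of any equation of $M$. It follows that $M$ is not vertical, and that its coefficients $a,b\in\mathbb F(\theta)$ are algebraically independent over $\mathbb F$.

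By (G2), the set $J\cap\Sigma$ is infinite. The line $M$ differs from every $L_n$, so all points of $J\cap\Sigma$ belong to $\mathbb F(\theta)^2$. Only finitely many of them lie on lines $L_n$ that meet $P$. Moreover, for each $w\in P$, at most one point of $M$ is algebraic over $\mathbb F(w)$: two such points would make both $a$ and $b$ algebraic over a field of transcendence degree $1$. Any $z\in J\cap\Sigma$ outside these finitely many exceptions satisfies $P\cup\{z\}\in\mathcal P$.

Lemma 2.3 completes the proof. ∎

*Proof of Theorem 3.1.* Suppose that $A$ contains no self-segment-dense set of dimension $2$. Call a segment *good* if it contains no $A$-full segment. Lemma 3.2 gives the following.

$(*)$ Every nonempty convex set $\Omega\subseteq K$ which is open in a plane has a nonempty open subset in which all segments are good.

If $J\subseteq K$ is good, then $B\cap J$ is nonmeagre in $J$, because $J\setminus A\subseteq B\cup N$.

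Next let $J\subseteq K$ be any segment, and let $w\in K$ lie off its line. We claim that
$$\{z\in J:\ [w,z]\text{ is not good}\}\quad\text{is meagre in }J.\tag{3.1}$$
For rationals $0<s<t<1$, let $E_{s,t}$ be the set of $z\in J$ for which $[w+s(z-w),\,w+t(z-w)]$ is $A$-full. These countably many sets cover the set in (3.1). Suppose that $E_{s,t}$ were dense in an open subsegment $J'$. Then every nonempty open subset of the trapezoid
$$\{w+\lambda(z-w):\ z\in J',\ s<\lambda<t\}$$
would contain an $A$-full segment, contrary to $(*)$. This proves (3.1).

Let $\mathcal P$ consist of the finite subsets of $B$ in which any two points are joined by a good segment. Fix $P\in\mathcal P$.

For (E1), note that a nonempty relatively open subset of $K$ contains a nondegenerate triangle. By $(*)$, it contains a good segment $J$ whose line misses $P$. By (3.1), some point of the nonmeagre set $B\cap J$ is joined to all points of $P$ by good segments.

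For (E2), a segment $J\subseteq[x,y]$ with $x,y\in P$ is good. Again by (3.1), some $z\in(B\cap J)\setminus P$ is joined by good segments to all points of $P\setminus xy$. If $w\in P\cap xy$, then $[w,z]\subseteq[w,x]\cup[x,y]$, so $[w,z]$ is good as well.

Lemma 2.3 now gives the required subset of $B$. ∎

*Proof of Theorem 1.2, (b) ⇒ (a).* Replace $K$ by a simplex of dimension $p_1$ contained in it, and suppose that (a) fails for $K=A_1\cup\dots\cup A_k$.

If $p_i=1$, then $A_i$ is nowhere dense in every segment. Indeed, if it were dense in a segment $J$, then $A_i\cap J$ would be self-segment-dense of dimension $1$. For $p_1=1$ this is already a contradiction. For $p_1\ge2$, apply Theorem 3.1 with
$$B=A_1,\qquad N=\bigcup_{p_i=1}A_i,$$
taking $A=A_2$ if $p_2=2$, and $A=\emptyset$ otherwise. Both alternatives contradict the choice of the partition. ∎

**Remark 3.3.** With $N=\emptyset$, Theorem 3.1 says that if an exceptional set $E\subseteq K$ contains no two-dimensional self-segment-dense set, then some set self-segment-dense in $K$ misses $E$. When $\dim K\ge3$, "two-dimensional" cannot be replaced by "three-dimensional", as the next section shows.

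## 4. Partitions that Destroy Self-Segment-Dense Sets

The main result of this section is the following.

**Theorem 4.1.** *Let $X$ be a real vector space.*

- **(a)** *$X$ is the union of three sets, none of which contains a self-segment-dense set of dimension at least $2$.*
- **(b)** *$X$ is the union of two sets, neither of which contains a self-segment-dense set of dimension at least $3$.*

This gives (a) ⇒ (b) in Theorem 1.2. Use part (b) if $p_2\ge3$, and part (a) if $k\ge3$ and $p_3\ge2$, leaving the remaining pieces empty.

The proof uses an integer-valued height of flats. Joins and intersections raise it by at most one, yet it is unbounded on every sufficiently rich configuration.

**Lemma 4.2.** *There is a function $h$ from the flats of $X$ to the nonnegative integers with the following properties.*

- **(H1)** *The height of $\operatorname{aff}(P\cup Q)$, and that of $P\cap Q$ when nonempty, is at most $\max\{h(P),h(Q)\}+1$.*
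- **(H2)** *Let $\mathcal E$ be a nonempty set of points and $\mathcal L$ a set of lines. Suppose that each point of $\mathcal E$ lies on infinitely many lines of $\mathcal L$, and that each line of $\mathcal L$ contains infinitely many points of $\mathcal E$. Then $h$ is unbounded on $\mathcal E\cup\mathcal L$.*

*Proof.* We first treat numbers. Fix a transcendence basis $T$ of $\mathbb R$ over $\mathbb Q$. For finite $u\subseteq T$, let $\mathbb F_u$ be the field of reals algebraic over $\mathbb Q(u)$. For $m\ge1$, let $R_m$ be the set of real roots of the polynomials $g(v,Y)$, where $v$ is a tuple of at most $m$ distinct elements of $T$, and $g$ is a nonzero integer polynomial whose total degree and coefficients are at most $m$ in absolute value. The sets $R_m$ increase to $\mathbb R$.

Suppose that $a\in\mathbb F_u$ is a root of a nonzero integer polynomial $g(v,Y)$. Expand $g$ in the variables $v\setminus u$, which are algebraically independent over $\mathbb F_u$. Then $a$ is a root of each coefficient. These coefficients are polynomials in $v\cap u$ and $Y$, and one of them is nonzero. Consequently
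$$\mathbb F_u\cap\mathbb F_v=\mathbb F_{u\cap v},\qquad R_m\cap\mathbb F_u\ \text{ is finite}.\tag{4.1}$$
In particular, each real $a$ has a least finite set $s(a)\subseteq T$ with $a\in\mathbb F_{s(a)}$. For $a\in R_m$ we have $|s(a)|\le m$.

For each $m$ there is $m'$ such that sums, differences, products and quotients of two elements of $R_m$ lie in $R_{m'}$. Indeed, up to renaming the variables, there are only finitely many pairs of defining polynomials. For each pair, the results of these operations on their roots form a finite set algebraic over $\mathbb Q(t_1,\dots,t_{2m})$. This set is annihilated by a single nonzero integer polynomial, which works for any distinct $t_j\in T$.

Now we turn to flats. Fix a basis of $X\times\mathbb R$ indexed by a linearly ordered set $I$ disjoint from $T$. A flat $P$ is determined by the linear span of $P\times\{1\}$. This span uses a finite set $I(P)$ of coordinates and has a unique basis matrix in reduced row echelon form. Let $s(P)$ be the union of $I(P)$ and the sets $s(a)$ over all entries $a$ of this matrix. Let $\mathcal H_m$ consist of the flats with $|I(P)|\le m$ and all entries in $R_m$.

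The families $\mathcal H_m$ increase and exhaust all flats. On $\mathcal H_m$ the size $|s(P)|$ is bounded. By (4.1), only finitely many members of $\mathcal H_m$ have a prescribed set $s(P)$.

Let $R$ be $\operatorname{aff}(P\cup Q)$ or a nonempty $P\cap Q$. Its span is the sum or the intersection of the spans of $P$ and $Q$, so its matrix is obtained from theirs by Gaussian elimination. Hence
$$s(R)\subseteq s(P)\cup s(Q).\tag{4.2}$$
If $P,Q\in\mathcal H_m$, the number of field operations needed is bounded in terms of $m$. So $R\in\mathcal H_{\psi(m)}$ for some $\psi(m)>m$ depending only on $m$. Put
$$m_0=1,\qquad m_{n+1}=\psi(m_n),\qquad h(P)=\min\{n:P\in\mathcal H_{m_n}\}.$$
Then (H1) holds.

For (H2), suppose that $\mathcal E\cup\mathcal L\subseteq\mathcal H_m$. Choose $P\in\mathcal E\cup\mathcal L$ with $|s(P)|$ maximal. Infinitely many members $Q$ of the other family are incident with $P$, and any two of them determine $P$ by intersection or join. By (4.2), each element of $s(P)$ is missing from $s(Q)$ for at most one such $Q$. Thus infinitely many $Q$ satisfy $s(Q)\supseteq s(P)$, and then $s(Q)=s(P)$ by maximality. This is impossible in $\mathcal H_m$. ∎

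We also need to classify directions.

**Lemma 4.3.** *For $q\in\{2,3\}$, the nonzero vectors of $X$ can be divided into classes $0,\dots,q-1$, invariant under nonzero scalars, so that each class has nonempty interior in every finite-dimensional subspace $V$ with $\dim V\ge2$.*

*Proof.* Fix a basis of $X$. For $v\ne0$, let $r(v)$ be the ratio of the largest to the smallest absolute value of a nonzero coordinate of $v$. Give $v$ the class $\lfloor r(v)\rfloor\bmod q$.

Only finitely many coordinate functionals are nonzero on $V$. Let $V^\circ$ be the dense open subset of $V$ where none of them vanishes. The function $r$ is continuous on $V^\circ$. Take $v\in V^\circ$ and a nonzero $w\in V\setminus V^\circ$. The segment $[v,w]$ misses $0$, so $r$ tends to infinity as we move from $v$ to the first point of this segment outside $V^\circ$. Hence the open set $\{v\in V^\circ:n<r(v)<n+1\}$ is nonempty for every large integer $n$. ∎

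The class of a line is the class of its direction. We say that a line $\ell$ *owns* a point $z$ if
$$z\in\ell\quad\text{and}\quad h(\ell)\le h(z)-24.$$
The following consequence of (H1) will be used repeatedly:
$$\text{if $\ell$ owns $z$, and $Q\ni z$ is a flat with $\ell\not\subseteq Q$, then } h(z)\le h(Q)+1.\tag{4.3}$$
Indeed, $\{z\}=\ell\cap Q$ and $h(\ell)+1<h(z)$. In particular, a point has at most one owner.

The next lemma shows that a self-segment-dense set which avoids one class of owners cannot skip a long interval of large heights.

**Lemma 4.4.** *Let $D$ be self-segment-dense, and suppose that no point of $D$ is owned by a line of class $i$. Let $\Omega$ be the relative interior of a nondegenerate triangle with vertices in $D$. Then, for every sufficiently large $m$, there are a line $M$ of class $i$ and a point $z\in D\cap\Omega\cap M$ with*
$$h(M)\le m+1,\qquad m<h(z)\le m+24.$$

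*Proof.* By Lemma 2.2, $D$ is dense in $\Omega$. Let $\Gamma$ be the interior of class $i$ in the direction space of the plane of $\Omega$. For $p\in\Omega$ and a short $v\in\Gamma$, the triple $(a,b,z_0)=(p,p+v,p+2v)$ lies in $\Omega$ and satisfies the open conditions
$$b-a\in\Gamma,\qquad z_0-s\in\Gamma\quad\text{for all }s\in[a,b].$$
We can therefore satisfy them with noncollinear $a,b,z_0\in D\cap\Omega$. Choose an open neighbourhood $\Omega'\subseteq\Omega$ of $z_0$ which misses $ab$, such that $z-s\in\Gamma$ for all $z\in\Omega'$ and $s\in[a,b]$.

Let $m\ge\max\{h(z_0),h(ab)+24\}$. The line $ab$ has class $i$, so it owns no point of $D$. Thus all points of $D\cap[a,b]$ have height at most $m$. Put
$$\mathcal E=\{z\in D\cap\Omega':h(z)\le m\},\qquad \mathcal L=\{zs:\ z\in\mathcal E,\ s\in D\cap[a,b]\}.$$
The set $\mathcal E$ contains $z_0$. The lines of $\mathcal L$ have class $i$ and height at most $m+1$. Each point of $\mathcal E$ lies on infinitely many of them, and each of them contains infinitely many points of $D\cap\Omega'$.

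By (H2), these points cannot all belong to $\mathcal E$. So some $M\in\mathcal L$ contains a point $z\in D\cap\Omega'$ with $h(z)>m$. Since $M$ does not own $z$, we have $h(z)\le h(M)+23\le m+24$. ∎

*Proof of Theorem 4.1(a).* Take $q=3$, and put $\beta(z)=\lfloor h(z)/50\rfloor\bmod3$. For $i=0,1,2$, let
$$A_i=\{z:\ \beta(z)\ne i\ \text{ and $z$ is not owned by a line of class $i$}\}.$$
Each point is excluded from at most two of these sets, so they cover $X$.

Suppose that $D\subseteq A_i$ is self-segment-dense with $\dim D\ge2$. Apply Lemma 4.4 with $m=50n$, where $n$ is large and $n\equiv i\pmod3$. It gives $z\in D$ with $\beta(z)=i$, a contradiction. ∎

With only two pieces, the two exclusions can conflict. We let the owner prevail, and use the third dimension to show that this is enough.

*Proof of Theorem 4.1(b).* Take $q=2$, and put $\beta(z)=\lfloor h(z)/50\rfloor\bmod2$. For $i=0,1$, let $B_i$ consist of the points owned by a line of class $1-i$, together with the points which have no owner and satisfy $\beta(z)\ne i$. Then $X=B_0\cup B_1$.

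Suppose that $D\subseteq B_i$ is self-segment-dense with $\dim D\ge3$. We know two things:

- **(P1)** no point of $D$ is owned by a line of class $i$;
- **(P2)** every $z\in D$ with $\beta(z)=i$ has an owner.

*Step 1: four triangles.* Let $\Delta$ be a three-dimensional simplex with vertices in $D$, and let $Y=\operatorname{aff}\Delta$. There are open balls $U_0,\dots,U_3$ of $Y$ contained in $\Delta$ such that any points $z_j\in U_j$ are affinely independent, and all lines $z_jz_k$ with $j\ne k$ have class $i$. To find them, start from points $p+jv$ in the interior of $\Delta$, with $v$ interior to class $i$ in the direction space of $Y$. Move these points slightly into general position and take small balls around them.

In each $U_j$ choose three points of $D$ spanning a plane $P_j$, so that $P_0,\dots,P_3$ have no common point in the projective completion of $Y$. This requirement is the nonvanishing of a nonzero polynomial in the twelve points, so it can be met by Lemma 2.2. Let $\Omega_j\subseteq U_j\cap P_j$ be the relative interior of the resulting triangle.

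*Step 2: four points with spaced heights.* Let $N=50n$, where $n\equiv i\pmod2$ is so large that $N>\max_jh(P_j)$ and Lemma 4.4 applies to all four triangles for $m\ge N$. By (P2), every point of $D$ with height in $[N,N+49]$ has an owner.

Apply Lemma 4.4 to $\Omega_j$ with $m=N+6j$. We obtain $z_j\in D\cap\Omega_j$ on a line $M_j$ of class $i$, with
$$h(M_j)\le N+6j+1,\qquad N+6j<h(z_j)\le N+42.$$
So $z_j$ has an owner $\ell_j$, and $\ell_j\ne M_j$ by (P1). Applying (4.3) to $M_j$ and to $P_j$ gives
$$h(z_j)\in\{N+6j+1,\ N+6j+2\},\qquad \ell_j\subseteq P_j.\tag{4.4}$$

*Step 3: the owners are pairwise coplanar.* Fix $j<k$ and write $H=h(z_k)$. By (4.4),
$$N+7\le H\le N+20,\qquad H-19\le h(z_j)\le H-5.\tag{4.5}$$
The line $M=z_jz_k$ has class $i$ and $h(M)\le H+1$. By (P1), $M\ne\ell_k$. Choose $w\in D$ strictly between $z_j$ and $z_k$.

Since $M$ does not own $w$, we have $h(w)\le h(M)+23\le N+44$. On the other hand $M=z_jw$, so (4.3) and (H1) give
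$$H\le h(M)+1\le\max\{h(z_j),h(w)\}+2.$$
By (4.5), this forces $h(w)\ge H-2>N$. Thus $w$ has an owner $\ell$, and $\ell\ne M$. Now (4.3) gives $h(w)\le H+2$. Consequently
$$h(\ell)\le H-22,\qquad h(\ell_k)\le H-24.$$

Consider the plane $Q=\operatorname{aff}(\ell_k\cup\{z_j\})$, which contains $M$. By (H1) and (4.5),
$$h(Q)\le H-4\le h(w)-2.$$
Hence $\ell\subseteq Q$ by (4.3). The lines $\ell$ and $\ell_k$ are distinct, since $w\notin\ell_k$. Therefore $Q=\operatorname{aff}(\ell\cup\ell_k)$, which improves the estimate to
$$h(Q)\le H-21\le h(z_j)-2.$$
A last application of (4.3) gives $\ell_j\subseteq Q$. So $\ell_j$ and $\ell_k$ are coplanar. They are distinct, since $z_j\notin\ell_k$.

*Step 4: the contradiction.* Distinct pairwise coplanar lines in a projective three-space either all pass through one point or all lie in one plane. The first case is excluded because $\ell_j\subseteq P_j$ and the planes $P_j$ have no common projective point. The second is excluded because $z_j\in\ell_j$ and the points $z_j$ are affinely independent. ∎

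**Remark 4.5.** In $\mathbb R^n$, the pieces in Theorem 4.1 cannot all have the Baire property when $n\ge2$ in (a) or $n\ge3$ in (b). Otherwise one piece would be residual in an open ball $U$. It would then contain $(v+\mathbb Q^n)\cap U$ for a residual set of vectors $v$.

Finally, the planar partition theorem cannot be transferred from convex sets to arbitrary self-segment-dense sets.

**Example.** The set $\mathbb Q^2$ is the union of two sets containing no two-dimensional self-segment-dense set. Take $X=\mathbb R^2$ and the standard basis in Lemma 4.2. By (4.1), only finitely many rational points have height below a given bound. The height is bounded on $B_i\cap M$ for each line $M$ of class $i$, so $B_i\cap\mathbb Q^2\cap M$ is finite. However, a two-dimensional self-segment-dense set has two points on some line of class $i$, by Lemmas 2.2 and 4.3, and hence infinitely many.

## 5. Applications

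### 5.1. Covering by thin sets

Let $K$ be a convex subset of a Hausdorff topological vector space. Call $A\subseteq K$ *thin* if it contains no set which is self-segment-dense in a nonempty relatively open convex subset of $K$. Thin sets are the natural counterpart of nowhere dense sets, but in dimension at least two they are not stable under finite unions.

**Theorem 5.1.** *If $\dim K=1$, countably many thin sets cannot cover $K$. The least number of thin sets covering $K$ is $3$ if $\dim K=2$, and $2$ if $3\le\dim K\le\infty$.*

*Proof.* In dimension one, thin sets are nowhere dense and Baire's theorem applies.

A nonempty relatively open subset of $K$ has the same affine hull as $K$, and flats are closed. So any set dense in such a subset has dimension at least $\min\{\dim K,3\}$. The upper bounds now follow from Theorem 4.1.

The set $K$ itself is not thin. If $\dim K=2$ and $K$ is covered by two sets, then one of them contains a two-dimensional self-segment-dense set, by Theorem 1.2. By Lemma 2.2, that piece is not thin. ∎

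### 5.2. The strong vector equilibrium problem

Let $X$ be a Hausdorff locally convex space. Call a nonempty set $D\subseteq X$ *admissible* if $K=\operatorname{cl}D$ is compact and convex, and conditions 1–4 of Theorem 1.1 imply its conclusion for all $Z$, $C$ and $f$.

**Theorem 5.2.** *A dense subset $D$ of a nonempty compact convex set $K\subseteq X$ is admissible if and only if it is self-segment-dense. Necessity already holds for $Z=\mathbb R^2$ and $C=\mathbb R^2_+$.*

*Proof.* Sufficiency is Theorem 1.1. Suppose that $D$ is not dense in $[a,b]$, where $a,b\in D$. Choose a continuous affine function $\lambda$ with $\lambda(a)=0$ and $\lambda(b)=1$. There are $0<\gamma<\delta<1$ such that no $x\in D\cap[a,b]$ satisfies $\gamma<\lambda(x)<\delta$.

The function
$$g(y)=\inf\{t\ge0:\ y\in[a,b]+t(K-K)\}$$
is convex on $K$ and takes values in $[0,1]$. It vanishes exactly on $[a,b]$, because $K-K$ is bounded. Put
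$$\varphi(x,y)=\begin{cases}\max\{-1,\gamma-\lambda(y)\},&\lambda(x)\le\gamma,\\ -1,&\gamma<\lambda(x)<\delta,\\ \max\{-1,\lambda(y)-\delta\},&\lambda(x)\ge\delta.\end{cases}$$
Let $\mu$ be a common upper bound for $\varphi$ and $g$. Define $f(x,y)=(\varphi(x,y),g(y))$ for $y\in D$, and $f(x,y)=(\mu,\mu)$ for $y\in K\setminus D$.

Every point of $K$ is a local maximum of both components of $f(\cdot,y)$, which gives condition 1. Every point of $K\setminus D$ is a global maximum of both components of $f(x,\cdot)$, which gives condition 2. Condition 3 follows from the convexity of $\varphi(x,\cdot)$ and $g$. For $x\in D$, either $g(x)>0$, or $g(x)=0$ and $\varphi(x,x)\ge0$. This gives condition 4.

However, $f(x,b)\in-C\setminus\{0\}$ if $\lambda(x)<\delta$, and $f(x,a)\in-C\setminus\{0\}$ otherwise. So the problem has no solution. ∎

The closure of a self-segment-dense set is convex. Hence, inside a compact convex set, the admissible sets are exactly the nonempty self-segment-dense sets, and we obtain the following.

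**Theorem 5.3.** *For a compact convex set $K\subseteq X$, Theorem 1.2 remains true with "admissible" in place of "self-segment-dense". Moreover, $K$ is the union of two sets $B_0,B_1$ with the following property. Let $K'\subseteq K$ be compact and convex with $\dim K'\ge3$, and let $D$ be a dense subset of $K'$ contained in $B_0$ or in $B_1$. Then some $f:K'\times K'\to\mathbb R^2$ satisfies conditions 1–4 of Theorem 1.1 on $(K',D)$, with $C=\mathbb R^2_+$, although its strong vector equilibrium problem has no solution.*

*Proof.* Combine Theorem 5.2 with Theorems 1.2 and 4.1(b). ∎
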